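# The domination ratio of tournament ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domination ratio of an algorithm is the fraction of the feasible solutions that its output is guaranteed to match or beat. We study it for the problem of ordering the vertices of an $n$-vertex tournament so that as many arcs as possible point forward. We give a deterministic polynomial time algorithm with domination ratio at least $1-\exp(-n^{3/4}/\log^2 n)$, and show that the exponent $3/4$ cannot be increased unless P = NP. For each fixed $\alpha\in(3/4,1)$ we attain the ratio $1-\exp(-n^\alpha)$ in time $\exp(n^{4\alpha-3+o(1)})$. The exponent $4\alpha-3$ is optimal if 3-SAT with $m$ clauses requires randomized time $\exp(m^{1-o(1)})$. The proofs use Grothendieck's inequality, entropy and Fourier analysis on the circle.

**Keywords:** Domination analysis; Tournaments; Feedback arc set; Approximation algorithms

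## 1 Introduction

An algorithm for an optimization problem has *domination ratio* at least $1-\epsilon$ if, on every instance of the given size, at most an $\epsilon$-fraction of the feasible solutions are strictly better than its output. This measure goes back to Glover and Punnen [10]. Alon, Gutin and Krivelevich [2] obtained deterministic polynomial time algorithms with ratio $1-o(1)$ for the partition problem, and with ratio $\Omega(1)$ for MaxCut and Max-$r$-CSP. They also observed that taking the best of polynomially many random solutions achieves any inverse polynomial $\epsilon$.

For many problems one cannot go very far beyond random sampling. Kühn, Osthus and Patel [15] achieved $\epsilon=n^{-1/29}$ deterministically for the TSP with weights in $\{0,1\}$. Building on [11], they showed that $\epsilon=\exp(-n^\delta)$ is out of reach for every fixed $\delta>0$, unless P = NP. A simple padding argument gives the same obstruction for MaxCut, even in dense unweighted graphs (see Section 5).

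We show that a problem mentioned briefly in [2, Section 6.1] behaves differently. In *tournament ranking* we seek an ordering of the vertices of a tournament with the maximum number of *consistent* arcs, that is, arcs pointing forward. The problem is NP-hard [1, 6]. Spencer [21] proved that some ordering always has $\frac12\binom n2+\Omega(n^{3/2})$ consistent arcs, and Fernandez de la Vega [9] showed that this is tight. Poljak, Rödl and Spencer [19] find such an ordering in polynomial time. It is stated in [2], without details, that their algorithm has domination ratio $1-o(1)$, and we know of no better published bound for a deterministic algorithm.

Later work gave a polynomial time approximation scheme [14], and an $O(\log n)$-approximation of the advantage over a random ordering [7]. These guarantees do not by themselves yield a domination ratio close to 1. In a random tournament, for instance, every ordering is within a factor $1+o(1)$ of the optimum.

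We ask how close to 1 the domination ratio for tournament ranking can be, and at what cost in running time. Our results are the following.

- A deterministic polynomial time algorithm with domination ratio at least $1-\exp(-n^{3/4}/\log^2n)$.
- A proof that, unless P = NP, no deterministic polynomial time algorithm has ratio at least $1-\exp(-n^{3/4+\delta})$ for any fixed $\delta>0$.
- For each fixed $\alpha\in(3/4,1)$, a deterministic algorithm with ratio at least $1-\exp(-n^\alpha)$ and running time $\exp(O(n^{4\alpha-3}\log^9n))$.
- A proof that the exponent $4\alpha-3$ is optimal, assuming that 3-SAT with $m$ clauses requires randomized time $\exp(m^{1-o(1)})$. Under the same assumption, polynomial time does not suffice for the ratio $1-\exp(-n^{3/4}(\log n)^{1/4+\delta})$.

Here is an informal explanation of the exponent. An event of probability $e^{-K}$ can control the positions of about $K$ vertices. A hard instance on these vertices is worth at most $K^2$ arcs, while the other vertices always offer a gain of order $n^{3/2}$. The two quantities meet at $K=n^{3/4}$.

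Like the partition algorithm of [2], our algorithm treats a small set of heavy variables separately. The main difficulty lies in the roughly $Kn$ arcs between the heavy vertices and the others. We can only estimate their effect on each light vertex, and the sum of the estimation errors is far larger than the available gain. We therefore place the light vertices by a rule in which the errors cancel.

We use the algorithmic Grothendieck inequality of Alon and Naor [3], which was applied to ordering problems in [7]. We also use the conditioning method of Montanari [16] and of Raghavendra and Tan [20] (see also [12]), and the exhaustive sampling method of Arora, Karger and Karpinski [4]. The NP-hardness proof is Alon's reduction [1] with different parameters.

Section 2 contains the analytic estimates, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 contains some remarks and open problems. Logarithms are natural, and asymptotic estimates are uniform over all inputs.

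## 2 Weights and entropy

Consider a tournament on $V=\{1,\dots,n\}$. Put $A_{ij}=1$ and $A_{ji}=-1$ for each arc $ij$, and $A_{ii}=0$. For $U\subseteq V$ and a vector of positions $u\in[0,1]^U$, define
$$f_U(u)=\frac12\sum_{i,j\in U}A_{ij}\,\mathrm{sgn}(u_j-u_i),$$
where $\mathrm{sgn}(0)=0$, and write $f=f_V$. A vector $u\in[0,1]^V$ with distinct coordinates determines an ordering $\pi$, and $f(u)=f(\pi)$ is the number of consistent arcs minus the number of inconsistent ones. If $u$ is uniformly distributed, so is $\pi$. For a family $\nu=(\nu_j)$ of distributions on $[0,1]$, let $f_U(\nu)$ be the expectation of $f_U(u)$ when the $u_j$ are independent with laws $\nu_j$.

Call an ordering *$K$-dominant* if at most $e^{-K}n!$ orderings have more consistent arcs.

Positive weights $(w_j)_{j\in U}$ are *admissible* on $U$ if, for all real vectors $a,b$,
$$\Big|\sum_{i,j\in U}A_{ij}a_ib_j\Big|\le\Big(\sum_j w_j|a_j|^2\Big)^{1/2}\Big(\sum_j w_j|b_j|^2\Big)^{1/2}.\tag{1}$$
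This says that the matrix $(A_{ij}/\sqrt{w_iw_j})$ has operator norm at most 1, so (1) then holds for complex vectors too. Admissible weights remain admissible on every subset of $U$.

**Lemma 2.1** *Given $U\subseteq V$ with $|U|\ge2$, one can find in deterministic polynomial time admissible weights on $U$, with sum $W$, and signs $x_j,y_j\in\{-1,1\}$, such that*
$$\sum_{i,j\in U}A_{ij}x_iy_j=\Omega(W)\qquad\text{and}\qquad W=\Omega(|U|^{3/2}).$$

**Proof:** Let $\Phi$ be the maximum of $\sum A_{ij}x_iy_j$ over all signs. Taking the $y_j$ at random and the $x_i$ optimally gives $\Phi=\Omega(|U|^{3/2})$, by Khinchin's inequality. Alon and Naor [3] give a deterministic polynomial time algorithm that finds signs of value $\Omega(\Phi)$.

By Grothendieck's inequality, replacing the signs by unit vectors increases the maximum to at most $2\Phi$. Solving the dual semidefinite program approximately, we obtain positive rationals $p_j,p'_j$ with total sum at most $3\Phi$ such that
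$$\sum A_{ij}a_ib_j\le\sum p_ja_j^2+\sum p'_jb_j^2$$
for all real $a,b$. Replace $(a,b)$ by $(\pm\theta a,b/\theta)$ and optimize over $\theta$. This gives (1) with $w_j=2(p_j+p'_j)$, and $\Phi\le W\le6\Phi$. □

For a probability density $\mu$ on a unit cube, let $D(\mu)=\int\mu\log\mu$ be its entropy relative to the uniform distribution. Equivalently, $D(\mu)=\int\psi(\mu)$, where $\psi(s)=s\log s-s+1\ge0$. We use the chain rule, Pinsker's inequality, and the Gibbs inequality
$$\int g\mu\le\log\int e^g+D(\mu).\tag{2}$$
We also use the Lebedev–Milin inequality (see [17]): a real trigonometric polynomial $g$ on $[0,1]$ with mean zero satisfies
$$\log\int e^g\le\sum_{k\ge1}k|\hat g(k)|^2.\tag{3}$$

For bounded real functions on $[0,1]$, put
$$S(\alpha,\beta)=\iint\mathrm{sgn}(v-u)\alpha(u)\beta(v)\,du\,dv,\qquad\|\alpha\|_*^2=\sum_{k\ne0}\frac{|\hat\alpha(k)|^2}{\pi|k|}.$$
The form $S$ is skew-symmetric, and $\|\alpha\|_*\le\|\alpha\|_2$.

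**Lemma 2.2** *Let $w$ be admissible on $U$, with sum at most $W$.*

*(i) If $\alpha_j,\beta_j$ are bounded functions with integral zero, then*
$$\Big|\sum_{i,j}A_{ij}S(\alpha_i,\beta_j)\Big|\le\Big(\sum_j w_j\|\alpha_j\|_*^2\Big)^{1/2}\Big(\sum_j w_j\|\beta_j\|_*^2\Big)^{1/2}.$$

*(ii) If $\nu_j$ are bounded probability densities and $\Delta=\sum_jw_jD(\nu_j)$, then $|f_U(\nu)|\le\sqrt{2W\Delta}+\Delta/2$.*

**Proof:** If $\alpha$ and $\beta$ have integral zero, then by Parseval's identity
$$S(\alpha,\beta)=2\int_0^1\beta(v)\int_0^v\alpha(u)\,du\,dv=\sum_{k\ne0}\frac{\hat\alpha(k)\overline{\hat\beta(k)}}{\pi\sqrt{-1}\,k}.$$
Part (i) follows by applying (1) to each frequency and then using Cauchy–Schwarz.

For (ii), write $\nu_j=1+\alpha_j$. Apply (2) and (3) to $\nu_j$ and the function $g$ with $\hat g(k)=\hat\alpha_j(k)/|k|$ for $0<|k|\le Q$, and let $Q\to\infty$. This gives
$$D(\nu_j)\ge\sum_{k\ge1}\frac{|\hat\alpha_j(k)|^2}{k}\ge\|\alpha_j\|_*^2.$$
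By Pinsker's inequality, $|S(1,\alpha_j)|\le\|\alpha_j\|_1\le\sqrt{2D(\nu_j)}$. Now
$$f_U(\nu)=\sum_{i,j}A_{ij}S(1,\alpha_j)+\frac12\sum_{i,j}A_{ij}S(\alpha_i,\alpha_j).$$
Bound the first sum by (1) and the second by part (i). □

The next lemma extends this estimate to dependent positions.

**Lemma 2.3** *Let $|U|\ge2$, and let $w$ be admissible on $U$, with sum at most $W$ and maximum at most $\lambda$. If $\mu$ is a bounded density on $[0,1]^U$ with $D(\mu)\le K$, then*
$$E_\mu f_U=O\big(\sqrt{W\lambda K}+\lambda K+|U|\sqrt K\big).$$

**Proof:** Put $m=|U|$. Let $i_1,\dots,i_m$ be a random permutation of $U$, independent of $u\sim\mu$. Let $d_k$ be the expected value of $D$ for the conditional law of $u_{i_{k+1}}$ given $u_{i_1},\dots,u_{i_k}$.

By the chain rule, $d_0+\dots+d_{m-1}\le K$. By symmetry, $d_{k+1}-d_k$ is the average conditional mutual information of $u_{i_{k+1}}$ and $u_{i_{k+2}}$ given $u_{i_1},\dots,u_{i_k}$. Thus the $d_k$ are nonnegative and nondecreasing, and $(m-k)d_k\le K$ for all $k$. In particular $d_{\lfloor m/2\rfloor}\le2K/m$, so some $k<\lfloor m/2\rfloor$ has $d_{k+1}-d_k\le6K/m^2$.

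Fix this $k$ and put $U'=U\setminus\{i_1,\dots,i_k\}$. Every pair of vertices of $U$ lies in $U'$ with the same probability $p\ge1/4$, so $Ef_{U'}(u)=pE_\mu f_U$.

For $j\in U'$, let $\nu_j$ be the conditional law of $u_j$ given $u_{i_1},\dots,u_{i_k}$. Apply Pinsker's inequality to each pair of vertices of $U'$, and then Jensen's inequality. We obtain
$$|Ef_{U'}(u)-Ef_{U'}(\nu)|\le\frac{m^2}{2}\sqrt{12K/m^2}\le2m\sqrt K.$$
Finally, $E\sum_{j\in U'}w_jD(\nu_j)\le\lambda(m-k)d_k\le\lambda K$. The result follows from Lemma 2.2(ii) and Jensen's inequality. □

Put $q=4n^2$. The *grid points* are the multiples of $1/q$ in $[0,1]$, and the *cells* are the open intervals between consecutive grid points. A *step function* is a function constant on each cell.

The following lemma produces a gain inside $U$ without changing the average law of any single vertex.

**Lemma 2.4** *Let $w$ be admissible on $U$, with sum at most $W$. Given signs $x_j,y_j$ and step densities $\nu_j$, one can compute in polynomial time step densities $\nu_j^+,\nu_j^-$ with average $\nu_j$ such that*
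$$\frac{f_U(\nu^+)+f_U(\nu^-)}2\ge\frac1{64}\sum_{i,j\in U}A_{ij}x_iy_j-O\big(\sqrt{W\Delta}+\Delta\big),$$
*where $\Delta=\sum_jw_jD(\nu_j)$.*

**Proof:** Let $\chi_1$ equal $1$ on $[0,1/2]$ and $-1$ elsewhere, and let $\chi_2$ equal $1$ on $[1/4,3/4]$ and $-1$ elsewhere. Then $S(\chi_1,\chi_2)=1/4$. The functions $b_j=(x_j\chi_1+y_j\chi_2)/4$ satisfy $\int b_j=0$, $|b_j|\le1/2$ and
$$\frac12\sum A_{ij}S(b_i,b_j)=\frac1{64}\sum A_{ij}x_iy_j.$$

Define
$$\kappa_j=\min(\nu_j,1),\qquad\eta_j=\kappa_j\Big(b_j\int\kappa_j-\int\kappa_jb_j\Big),\qquad\nu_j^\pm=\nu_j\pm\eta_j.$$
Since $\int\eta_j=0$ and $|\eta_j|\le\kappa_j\le\nu_j$, the $\nu_j^\pm$ are densities. Moreover,
$$\eta_j-b_j=\Big(\kappa_j\int\kappa_j-1\Big)b_j-\kappa_j\int(\kappa_j-1)b_j.$$
As $\psi(s)\ge(1-s)^2/2$ on $[0,1]$, this gives $\|\eta_j-b_j\|_2\le\frac32\|1-\kappa_j\|_2\le\frac32\sqrt{2D(\nu_j)}$.

The average of $f_U(\nu^+)$ and $f_U(\nu^-)$ equals $f_U(\nu)+\frac12\sum A_{ij}S(\eta_i,\eta_j)$. By Lemma 2.2(ii), the first term is $O(\sqrt{W\Delta}+\Delta)$ in absolute value. By Lemma 2.2(i), replacing each $\eta_j$ by $b_j$ changes the second term by $O(\sqrt{W\Delta}+\Delta)$. □

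## 3 The algorithm

**Theorem 3.1** *There is a deterministic algorithm which, given a tournament on $n$ vertices and a positive integer $K$, finds a $K$-dominant ordering in time*
$$n^{O(1+K^4\log^8n/n^3)}.$$
*In particular, domination ratio at least $1-\exp(-n^{3/4}/\log^2n)$ is attained in polynomial time. For fixed $\alpha\in(3/4,1)$, ratio at least $1-\exp(-n^\alpha)$ is attained in time $\exp(O(n^{4\alpha-3}\log^9n))$.*

Put $L=\log n$. Dynamic programming over subsets finds an optimal ordering in time $2^nn^{O(1)}$. We may therefore assume that $n$ is large and that $K\le n/L^2$.

### 3.1 Heavy and light vertices

Put $N=\lceil K\sqrt L\rceil$ and start with $U=V$. Apply Lemma 2.1 to $U$, obtaining weights $w$ with sum $W$. Delete the $N$ heaviest vertices to get $U'$, and apply the lemma to $U'$, obtaining a sum $W'$ and signs $x,y$. If $W'<W/2$, replace $U$ by $U'$ and repeat, using the weights just found. Otherwise stop, and put $R=U'$ and $T=V\setminus R$.

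The sums are always $O(n^2)$, and they are $\Omega(n^{3/2})$ as long as half of the vertices remain. Hence the process stops after $O(L)$ rounds, having deleted
$$|T|=O(KL^{3/2})=o(n)$$
vertices. Keep $w,W,x,y$ from the last round. Then $w$ is admissible on $R$, its sum over $R$ is at most $W$, and
$$\max_{j\in R}w_j\le\lambda:=W/N,\qquad W=\Omega(n^{3/2}),\qquad\sum_{i,j\in R}A_{ij}x_iy_j=\Omega(W).\tag{4}$$
By Lemma 2.4, a gain of order $W$ is available inside $R$. We will keep all losses to $o(W)$.

Set $\tau=W/(KL^{1/4})$. Then $\tau\ge1$, $\tau K=o(W)$ and $\lambda=o(\tau)$. For a function $g$ on $[0,1]$, put
$$F(g)=\tau\log\int e^{g/\tau}.$$
Given positions $u_T$ for the vertices of $T$, define
$$g_j(v)=\sum_{i\in T}A_{ij}\,\mathrm{sgn}(v-u_i)\quad(j\in V),\qquad\Psi(u_T)=f_T(u_T)+\sum_{j\in R}F(g_j).$$
Note that
$$f(u)=f_T(u_T)+\sum_{j\in R}g_j(u_j)+f_R(u_R).\tag{5}$$

**Lemma 3.2** *There are a placement $u^*$ of $T$ on grid points and a number $M\le\Psi(u^*)+o(W)$ such that every ordering $\pi$ with $f(\pi)\ge M$ is $K$-dominant.*

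**Proof:** Choose a subset of $[0,1]^V$ of measure $e^{-K}$ such that every value of $f$ on it is at least every value outside it. Let $\mu$ be the uniform density on this set, and put $M=E_\mu f$. Then $D(\mu)=K$, and every ordering with $f(\pi)\ge M$ is $K$-dominant.

Condition on $u_T$, and apply (2) to the function $\sum_{j\in R}g_j(u_j)/\tau$ of $u_R$. The expected relative entropy of the conditional law of $u_R$ is at most $K$, and so is that of its marginal law. By (5) and Lemma 2.3,
$$M\le\sup\Psi+\tau K+O\big(\sqrt{W\lambda K}+\lambda K+n\sqrt K\big)=\sup\Psi+o(W),$$
where the supremum is over placements of $T$ at distinct points of $(0,1)$.

Such a placement divides $[0,1]$ into gaps of lengths $\rho_0,\dots,\rho_{|T|}$. The value of $f_T$, and the value of each $g_j$ on each gap, depend only on the order of $T$. The numbers $(\lfloor(q-n)\rho_a\rfloor+1)/q$ have sum at most 1. Hence there is a placement on grid points, in the same order, whose gaps have lengths at least $(1-n/q)\rho_a$. Passing to it decreases $\Psi$ by at most $-n\tau\log(1-n/q)=O(\tau)=o(W)$. □

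### 3.2 Placing a light vertex

Let $g$ be a step function. Put $\varphi=(g-F(g))/\tau$ and $\gamma=e^\varphi$. Then $\gamma$ is a density and $\int g\gamma=F(g)+\tau D(\gamma)$.

We would like to place a light vertex according to $\gamma$, but we will only have estimates of $g$. Substituting an estimate into the formula for $\gamma$ introduces a bias, and we cannot afford this for all $n$ vertices. We use two estimates instead. The first locates the large values of $|\varphi|$, and the second enters only linearly.

Given a step function $\tilde\varphi$ and $\delta>0$, let $z=\tilde\varphi$ where $|\tilde\varphi|>2\delta$, and $z=0$ elsewhere. Put $\beta=e^z/\int e^z$. For a step function $h$, define
$$\nu[h]=\beta\cdot\Big(1+\frac h\tau-z-\int\beta\cdot\Big(\frac h\tau-z\Big)\Big).\tag{6}$$
This function has integral 1 and is affine in $h$. It is unchanged if a constant is added to $h$.

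**Lemma 3.3** *There are absolute constants $\delta_0,c_1>0$ such that the following holds whenever $\delta\le\delta_0$ and $|\tilde\varphi-\varphi|\le\delta$ on every cell.*

*(i) If $|h-g|\le\delta\tau$ on every cell, then $\nu[h]$ is a density and $D(\nu[h])=O(D(\gamma)+\delta^2)$.*

*(ii) $\int g\,\nu[g]\ge F(g)+c_1\tau D(\gamma)$.*

**Proof:** The function $\psi(s)$ is within constant factors of $(s-1)^2$ for $0\le s\le6$, and of $s\log s$ for $s\ge2$. Considering $s\le4$ and $s>4$ separately, we get $\psi(s(1+\epsilon))=O(\psi(s)+s\epsilon^2)$ for $|\epsilon|\le1/2$. Consequently, densities $\alpha$ and $\alpha'=\alpha(1+\epsilon)$, where $\epsilon$ is a function with $|\epsilon|\le1/2$, satisfy
$$D(\alpha')=O\Big(D(\alpha)+\int\alpha\epsilon^2\Big).\tag{7}$$
The same estimates for $\psi$ give $e^s\min(s^2,1)=O(\psi(e^s))$ for all real $s$.

Put $r=\varphi-z$. Where $|\tilde\varphi|>2\delta$, we have $|r|\le\delta\le|\varphi|$. Elsewhere $r=\varphi$ and $|\varphi|\le3\delta$. Thus
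$$|r|\le\min(|\varphi|,3\delta).$$
In particular $\beta=\gamma(1+O(\delta))$. In the situation of (i), the function $h/\tau-z$ is within $4\delta$ of a constant. Hence $\nu[h]=\gamma(1+O(\delta))$, and (i) follows from (7).

For (ii), put $\rho=r-\int\beta r$ and $\bar\nu=\nu[g]$. Then $\bar\nu=\beta(1+\rho)$ and $\gamma=\beta e^\rho/\int\beta e^\rho$. Since $\int\beta\rho=0$,
$$\frac{\bar\nu}\gamma=(1+\rho)e^{-\rho}\int\beta e^\rho=1+O\Big(\rho^2+\int\beta\rho^2\Big).$$
Therefore the quantity $X=\int\gamma(\bar\nu/\gamma-1)^2$ satisfies
$$X=O\Big(\int\beta\rho^4\Big)=O\Big(\delta^2\int\beta r^2\Big)=O\Big(\delta^2\int\gamma\min(\varphi^2,1)\Big)=O(\delta^2D(\gamma)).$$
By (7), $D(\gamma)=O(D(\bar\nu)+X)$. For small $\delta_0$ it follows that
$$\int\varphi\bar\nu=D(\bar\nu)-\int\bar\nu\log\frac{\bar\nu}{\gamma}\ge D(\bar\nu)-X\ge c_1D(\gamma).$$
As $g=F(g)+\tau\varphi$, this proves (ii). □

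### 3.3 Proof of Theorem 3.1

Put
$$t=\lceil K^4L^8/n^3\rceil,\qquad\sigma=4|T|\sqrt{L/t},\qquad\delta=3\sigma/\tau.$$
By (4) and the bound on $|T|$, we have $\sigma=O(W/(KL^2))$. Hence
$$\delta=o(1),\qquad|T|\sigma=o(W).\tag{8}$$

A *guess* is a sequence of $t$ pairs $(i_k,v_k)$, where $i_k\in T$ and $v_k$ is a grid point. It defines the functions
$$\tilde g_j(v)=\frac{|T|}t\sum_{k=1}^tA_{i_kj}\,\mathrm{sgn}(v-v_k)\qquad(j\in V).$$
For every ordered pair of guesses, with functions $\tilde g_j$ and $\tilde g'_j$, and for each of the two signs $\pm$, the algorithm does the following.

1. For each $j\in R$, use $\tilde\varphi_j=(\tilde g_j-F(\tilde g_j))/\tau$ to define the map $\nu_j[\cdot]$ by (6), and put $\nu_j=\nu_j[\tilde g'_j]$. Discard the pair if some $\nu_j$ takes a negative value.

2. Apply Lemma 2.4 on $R$, with the signs $x,y$ from (4), to obtain $\nu^\pm$.

3. Solve the following linear program, whose variables are distributions $p_i$ on the grid points, for $i\in T$. Write
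$$g_i^p(v)=\sum_{i'\in T}A_{i'i}\,E_{u_{i'}\sim p_{i'}}\mathrm{sgn}(v-u_{i'}).$$
The constraints are $|g_i^p(v)-\tilde g_i(v)|\le\sigma$ for all $i\in T$ and all grid points $v$. The objective, to be maximized, is
$$\frac12\sum_{i\in T}E_{p_i}\tilde g_i+\sum_{i\in T,\,j\in R}A_{ij}\,E_{u_i\sim p_i,\,u_j\sim\nu_j^\pm}\mathrm{sgn}(u_j-u_i).$$
Discard the pair if the program is infeasible.

4. By the method of conditional expectations, assign the vertices one at a time to grid points or cells, without decreasing the expectation $f(p,\nu^\pm)$. Two vertices in the same place contribute zero to this expectation. Order the vertices in each place so that at least half of the arcs among them are consistent. The resulting ordering has value at least $f(p,\nu^\pm)$.

The output is the best ordering found. There are $n^{O(t)}$ pairs of guesses, and each takes polynomial time.

We show that some pair succeeds. Let $u^*$ be as in Lemma 3.2, and let $g_j$ be the corresponding functions. Call a guess *accurate* if $|\tilde g_j-g_j|\le\sigma$ on $[0,1]$ for every $j\in V$.

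Form a random guess by choosing the $i_k$ independently and uniformly from $T$ and putting $v_k=u^*_{i_k}$. Then $E\tilde g_j=g_j$. By Hoeffding's inequality, the error for a given $j$ at a given grid point or cell exceeds $\sigma$ with probability at most $2n^{-8}$. So the random guess is accurate with probability at least $1-n^{-4}$.

Fix an accurate first guess. Since $|F(\tilde g_j)-F(g_j)|\le\sigma$, the function $\tilde\varphi_j$ is within $2\sigma/\tau$ of $\varphi_j=(g_j-F(g_j))/\tau$. Thus Lemma 3.3 applies to every $j\in R$.

Choose the second guess at random as above, and consider
$$Z=\sum_{j\in R}\int g_j\cdot\big(\nu_j[\tilde g'_j]-\nu_j[g_j]\big).$$
The maps $\nu_j[\cdot]$ are affine, so $EZ=0$. Also $|Z|\le4n^3/\tau\le4n^3$ always. Hence some accurate second guess has $Z\ge-1$. Fix one.

Put $\Gamma=\tau\sum_{j\in R}D(e^{\varphi_j})$. By Lemma 3.3, the $\nu_j$ are densities, and
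$$\sum_{j\in R}\int g_j\nu_j\ge\sum_{j\in R}F(g_j)+c_1\Gamma-1,$$
$$\Delta:=\sum_{j\in R}w_jD(\nu_j)=O\Big(\frac\lambda\tau\Gamma+\delta^2W\Big)=o(\Gamma+W).$$
The middle term of (5) is linear in the densities of the light vertices. So Lemma 2.4 and (4) give
$$\frac{f(u^*,\nu^+)+f(u^*,\nu^-)}2\ge\Psi(u^*)+c_1\Gamma-1+\Omega(W)-o(\Gamma+W)\ge\Psi(u^*)+\Omega(W).$$
Fix a sign for which $f(u^*,\nu^\pm)\ge\Psi(u^*)+\Omega(W)$.

The point masses at $u^*$ are feasible in Step 3, because the first guess is accurate. For every feasible $p$, the value $f_T(p)=\frac12\sum_iE_{p_i}g_i^p$ is within $|T|\sigma/2$ of the first sum in the objective. The optimal $p$ therefore satisfies
$$f(p,\nu^\pm)\ge f(u^*,\nu^\pm)-|T|\sigma\ge\Psi(u^*)+\Omega(W),$$
by (8). For large $n$ this exceeds $M$, so the output is $K$-dominant by Lemma 3.2.

It remains to discuss numerical precision. The parameters $\tau$ and $\sigma$ may be rounded up to nearby rationals. The choice of $\delta$ leaves room for an error of $\sigma/\tau$ in computing $\tilde\varphi_j$. We replace $\beta$ by a rational density with relative error at most $2^{-n}$. This keeps (6) affine, and it changes the estimates above by exponentially small amounts. All other steps use rational arithmetic. □

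## 4 Lower bounds

For a real skew-symmetric matrix $B$ on $V$, define $f^B$ as $f$ was defined, with $B$ in place of $A$. Call two vertices *twins* if their rows in $B$ are equal.

Given disjoint classes of twins, there is an ordering maximizing $f^B$ in which each class is consecutive. Indeed, take any optimal ordering, choose a random representative of each class independently, and move each class to the position of its representative. This preserves $f^B$ in expectation.

Both reductions use the following observation.

**Lemma 4.1** *Suppose that a tournament satisfies $|f(\pi)-f^B(\pi)|\le\mathcal E$ for all $\pi$. Suppose also that there are disjoint sets $V_1,\dots,V_k$, of total size $m$, such that every ordering that places $V_a$ before $V_{a+1}$ for all $a$, and hence lists these sets in order, maximizes $f^B$. If $K>m\log k$, then every $K$-dominant ordering $\pi$ satisfies $|f(\pi)-\max f^B|\le\mathcal E$.*

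**Proof:** With probability $k^{-m}>e^{-K}$, a uniform $u\in[0,1]^V$ places every $V_a$ in the $a$-th of $k$ equal intervals. A $K$-dominant ordering is thus at least as good as one of the resulting orderings, and so has value at least $\max f^B-\mathcal E$. The upper bound holds for every ordering. □

To estimate $\mathcal E$ we use the *halving* of an ordering. Split it into two intervals of nearly equal size, split each of these in the same way, and so on. Each pair of vertices is separated at exactly one level $r=0,1,\dots$, and there are $O(\log n)$ levels.

### 4.1 NP-hardness

**Theorem 4.2** *Fix $\delta>0$. Unless P = NP, no deterministic polynomial time algorithm for tournament ranking has domination ratio at least $1-\exp(-n^{3/4+\delta})$.*

**Proof:** We may assume that $\delta<1/4$. Let $H$ be an oriented graph on $s$ vertices, with $s$ large. Computing the maximum number of consistent arcs of $H$ is NP-hard [13].

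Choose a prime $n\equiv3\pmod4$ with $s^{4/\delta}\le n=s^{O(1)}$, and put $b=\lceil n^{3/4+\delta/2}\rceil$. Replace each vertex of $H$ by $b$ twins, and add isolated vertices to reach $n$ vertices. Let $B$ be the skew-symmetric adjacency matrix of the result. Then $\max f^B$ is $b^2$ times the corresponding integer optimum for $H$, and it is attained by listing the $s$ classes in a suitable order.

Orient all remaining pairs as in the Paley tournament, whose matrix $P$ has operator norm $\sqrt n$. For any ordering $\pi$ and any sets $X,Y\subseteq V$,
$$\Big|\sum_{i\in X,\,j\in Y}P_{ij}\,\mathrm{sgn}(\pi(j)-\pi(i))\Big|=O\big(\sqrt{n|X||Y|}\,\log n\big).$$
Indeed, each level of the halving contributes a signed sum over rectangles with disjoint row sets and disjoint column sets. By the norm bound and Cauchy–Schwarz, this sum is at most $\sqrt{n|X||Y|}$ in absolute value.

Now $f-f^B$ equals $f^P$ minus the contributions of $P$ between at most $s^2$ pairs of classes. So we may take
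$$\mathcal E=O\big((n+s^2b)\sqrt n\log n\big)=O(n^{3/2}\log n)=o(b^2).$$
Since $sb\log s<n^{3/4+\delta}$, Lemma 4.1 shows that the value of an $n^{3/4+\delta}$-dominant ordering determines the optimum for $H$. □

### 4.2 The running time

We do not use the Exponential Time Hypothesis. We assume only the following statement; see [5] for hardness results under hypotheses of this type.

**Hypothesis S.** *There is no $\epsilon>0$ for which a randomized algorithm with bounded error decides 3-SAT on $m$ clauses in time $\exp(O(m^{1-\epsilon}))$.*

**Theorem 4.3** *Assume Hypothesis S, and fix $\delta>0$. The following hold even for randomized algorithms that are required to succeed only with probability $2/3$.*

*(i) For fixed $\alpha\in(3/4,1)$, no algorithm finds an $n^\alpha$-dominant ordering of every $n$-vertex tournament in time $\exp(O(n^{4\alpha-3-\delta}))$.*

*(ii) No polynomial time algorithm finds an $n^{3/4}(\log n)^{1/4+\delta}$-dominant ordering of every $n$-vertex tournament.*

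We use the following consequence of Dinur's PCP theorem of nearly linear size [8] and the linear size reductions of Papadimitriou and Yannakakis [18]. There are constants $d$ and $\epsilon_0>0$, and a polynomial time reduction that maps a 3-CNF formula with $m$ clauses to a graph $G$ and an integer $k$, as follows. The graph has $s\le m\log^{O(1)}m$ vertices and maximum degree at most $d$, and $k=\Theta(s)$. Its maximum cut $\mathrm{mc}(G)$ is at least $k$ if the formula is satisfiable, and at most $(1-\epsilon_0)k$ otherwise. Call the problem of distinguishing these two cases *Gap-MaxCut*.

**Proposition 4.4** *There are constants $c_0,C_0>0$ with the following property. Given an instance of Gap-MaxCut on $s$ vertices and an integer $n\ge s/c_0$, one can construct a random tournament on $n$ vertices and a threshold, in time polynomial in $n$. With probability $1-o(1)$ as $s\to\infty$, comparing the value of any $C_0n^{3/4}s^{1/4}$-dominant ordering with the threshold solves the instance.*

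**Proof:** Put $b=\lceil C_1(n/s)^{3/4}\rceil$ and $m=sb$, where $C_1$ is a large constant. Choose $c_0$ so small that $32m\le n$.

*The matrix.* Take disjoint subsets $X,Y,Z_1,Z_2,Z_3$ of $V$, with $|X|=|Y|=m$ and $|Z_a|=10m$. Divide $X$ into classes $X_v$ of size $b$, one for each vertex $v$ of $G$. Let $(I_{ev})$ be the signed incidence matrix of an arbitrary orientation of $G$. Choose independent random signs $\xi_{ye}$ for $y\in Y$ and $e\in E(G)$, and put
$$B_{yx}=\frac1d\sum_e\xi_{ye}I_{ev}\qquad(y\in Y,\ x\in X_v).$$
This is the familiar embedding of $\ell_2$ in $\ell_1$ by random signs, composed with the incidence matrix. Note that $|B_{yx}|\le1$ and $\sum_{x\in X}B_{yx}=0$.

Give weight 1 to all arcs in the directions
$$Z_1\to Z_2,\quad Z_1\to Z_3,\quad Z_2\to Z_3,$$
$$X\to Z_1,\quad Z_2\to X,\quad X\to Z_3,\qquad Z_1\to Y,\quad Y\to Z_2,\quad Z_3\to Y.$$
Extend $B$ by skew-symmetry, and let all its other entries be zero.

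*Its optimum.* Consider an optimal ordering in which each $Z_a$ is consecutive. Any order of these sets other than $Z_1,Z_2,Z_3$ loses at least $200m^2$ on the arcs between them. All other arcs together have absolute weight at most $61m^2$, so they can recover at most $122m^2$. The three sets therefore appear in this order. They leave four gaps, which we number $0,1,2,3$.

On its arcs to $Z_1\cup Z_2\cup Z_3$, a vertex of $X$ earns $10m$ in an even gap and $-10m$ in an odd gap. For a vertex of $Y$ the opposite holds. Moving one vertex changes the contribution of the arcs between $X$ and $Y$ by at most $2m$. Hence $X$ lies in gaps 0 and 2, and $Y$ lies in gaps 1 and 3. The order within a gap is irrelevant, so there are at most seven sets as in Lemma 4.1, of total size $32m$.

Let $Y'$ be the part of $Y$ in gap 1, and $X'$ the part of $X$ in gap 2. A vertex of $Y$ precedes a vertex of $X$ exactly when the pair lies in $Y'\times X'$. Since the entries $B_{yx}$ sum to zero, the arcs between $X$ and $Y$ contribute $2\sum_{y\in Y',\,x\in X'}B_{yx}$.

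To maximize this, we may take $X'$ to be the union of the classes $X_v$ over some set $Q\subseteq V(G)$, and then choose $Y'$ optimally. Writing $a_+=\max(a,0)$, we obtain
$$\max f^B=320m^2+\frac{2b}d\max_{Q}\sum_{y\in Y}\Big(\sum_e\xi_{ye}\sum_{v\in Q}I_{ev}\Big)_+.$$

If the cut defined by $Q$ has $r$ edges, then the expression in parentheses is a sum of $r$ independent signs. Let $a(r)$ be the expectation of its positive part. The function $a$ is nondecreasing, and $a(r)=(1+o(1))\sqrt{r/2\pi}$.

The sum over $y$ depends on at most $mds$ signs, and each of them changes it by at most 2. By the bounded differences inequality and a union bound over the $2^s$ sets $Q$, with probability $1-o(1)$ all these sums are within $O(s\sqrt m)$ of their expectations. In that case
$$\max f^B=320m^2+\frac{2bm}d\,a(\mathrm{mc}(G))+O(b^{3/2}s^{3/2}).$$
Between the two cases of Gap-MaxCut, the middle term differs by $\Omega(bm\sqrt s)=\Omega(b^2s^{3/2})$. For large $C_1$ this dominates the error term. The two cases are then separated by $\Omega(C_1^2n^{3/2})$, around a threshold computable from $k$.

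*The tournament.* Choose the entries $A_{ij}\in\{-1,1\}$, for $i<j$, independently with means $B_{ij}$. We bound $f-f^B$ as in [9].

The pairs separated at level $r$ of a halving number $O(n^2/2^r)$. They and their directions are determined by an assignment of the vertices to $2^{r+1}$ intervals, and there are at most $2^{(r+1)n}$ such assignments. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-(r+1)n}$ level $r$ contributes
$$O\big(n^{3/2}\sqrt{(r+1)/2^r}\big)$$
to $|f-f^B|$, for all orderings simultaneously. Summing over $r$, with probability $1-o(1)$ we may take $\mathcal E=O(n^{3/2})$, with an absolute constant.

For large $C_1$, this is a small fraction of the separation. Since $32m\log7=O(n^{3/4}s^{1/4})$, Lemma 4.1 completes the proof. □

**Proof of Theorem 4.3:** For (i), assume without loss of generality that $\delta<4\alpha-3$. Apply Proposition 4.4 with $n=\lceil(C_0^4s)^{1/(4\alpha-3)}\rceil$. Then $C_0n^{3/4}s^{1/4}\le n^\alpha$, and $n\ge s/c_0$ for large $s$. An algorithm as in (i) would solve Gap-MaxCut with bounded error in time $\exp(O(s^{1-\delta/(4\alpha-3)}))$.

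For (ii), take $n=\lceil\exp((C_0^4s)^{1/(1+4\delta)})\rceil$. An algorithm as in (ii) would solve Gap-MaxCut with bounded error in time $\exp(O(s^{1/(1+4\delta)}))$.

The number $s$ exceeds the number of clauses by at most a polylogarithmic factor, so either conclusion contradicts Hypothesis S. □

## 5 Concluding remarks

### 5.1 Other instances

Theorem 3.1 holds, with constants depending on $\epsilon$, for every rational skew-symmetric matrix with $|A_{ij}|\le1$ and $\sum A_{ij}^2\ge\epsilon n^2$, where $\epsilon>0$ is fixed and the entries have polynomial length. Beyond the bound $|A_{ij}|\le1$, the proof needs only that $\Phi=\Omega(n^{3/2})$ in Lemma 2.1 for sets $U$ of $n-o(n)$ vertices. Khinchin's inequality gives
$$\Phi=\Omega\Big(\sum_{i\in U}\Big(\sum_{j\in U}A_{ij}^2\Big)^{1/2}\Big)=\Omega\Big(n^{-1/2}\sum_{i,j\in U}A_{ij}^2\Big),$$
which suffices. This covers oriented graphs with $\Omega(n^2)$ arcs, and Kemeny rank aggregation with a fixed odd number of voters.

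Some such assumption is needed. If isolated vertices are added to a digraph on $s$ vertices, at least a $1/s!$ fraction of the orderings are optimal. So for general digraphs, the ratio $1-\exp(-n^\delta)$ is NP-hard to attain for every fixed $\delta>0$.

For MaxCut even density does not help. In the disjoint union of an $s$-vertex graph and a clique on $n-s$ vertices, a fraction $\Omega(2^{-s}n^{-1/2})$ of the cuts are optimal, and the same hardness follows. A clique offers almost no gain over the average, whereas every large subtournament offers a gain of order $n^{3/2}$.

### 5.2 Open problems

- Under Hypothesis S, the largest $K$ attainable in polynomial time lies between $n^{3/4}/\log^2n$ and $n^{3/4}(\log n)^{1/4+o(1)}$. We have not determined the power of the logarithm. Can one find a $Cn^{3/4}$-dominant ordering in polynomial time for every constant $C$?

- For MaxCut in unweighted $H$-free graphs, domination ratio $1-o(1)$ is obtained in [2]. Large cliques are unavailable for padding in this class. For triangle-free graphs with $m$ edges, is there an exponent playing the role of $3/4$, and what is it?
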